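# Source coding with complementary delivery: an undecidable constant-factor gap

Claude

*Autonomous unpublished manuscript*

**Summary.** An encoder observes two memoryless sources and sends one codeword to two decoders, each of which already has one of the sources. The cut-set bound determines the minimum rate within a factor of 2. It is shown that, for an absolute constant $c>0$, no algorithm determines it within a factor of $1+c$ for all finite sources and distortion functions. The same is shown for lossless coding in which the sources are independent and uniform and each decoder computes a prescribed function of both. In particular, no algorithm computes the capacity of two-user computation broadcast. The alphabet sizes are unbounded, and $c$ is not evaluated.

## 1. Introduction

Source coding with side information at a single decoder was solved by Slepian and Wolf [1] and by Wyner and Ziv [2]. Heegard and Berger [3] treated two decoders with degraded side information. A basic non-degraded network arises when a satellite broadcasts to stations that wish to exchange their data. Its lossless rate was found by Wyner, Wolf and Willems [4].

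Kimura and Uyematsu [5] studied the lossy version for two stations, called *complementary delivery*, and stated a single-letter formula for its rate. One step of their converse is not valid (see Section 3.2). Timo, Grant and Kramer [6] treated the formula as an upper bound. They determined the rate under a common-reconstruction constraint and in several special cases, and left the general case open.

A lossless relative of the problem asks each decoder to compute a function of both sources. Ravi and Dey [7] solved it for binary sources and for a class of compatible functions. It is a special case of the two-user *computation broadcast* problem of Sun and Jafar [8], who found the capacity for linear demands and side information and showed that their converse is not tight in general.

Undecidability is known for network coding and for questions about entropy regions [9]–[11]. Wydaeghe [12] proved that the capacity of Gaussian relay networks cannot be approximated within a small constant times the number of nodes. That paper also reviews recent uncomputability results for discrete relay and interference channels, including results with a fixed additive error.

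This paper keeps the network fixed, with one encoder, one noiseless link and two decoders, and shows that *a fixed fraction of the rate* is undecidable. Every computable upper or lower bound is therefore wrong by a fixed percentage for some source. Such a statement does not follow from an additive gap by taking products of sources, because products enlarge the rate together with the gap. The result holds both for lossy coding and for lossless function computation.

The codes in the proof name a rearrangement of the time indices, after which each decoder finds most of its demand in its own side information at other times. The converse shows that every nearly optimal code for the constructed source yields permutations that approximately solve a prescribed system of equations.

Undecidability comes from the theorem of Bowen, Chapman and Vidick [13], which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ [14]. Nonlocal games were converted into tests on permutations in [15]; a version with an absolute gap is needed here. Its Fourier analysis is of a familiar kind, and a similar test appears in [12]. Sharing one random constraint among several coordinates is an idea of Feige and Verbitsky [16]. The proof also uses random two-source extractors [17], conditioning on a sparse random sample [18], and Ahlswede's covering by permutations [19].

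Section 2 fixes notation. Section 3 states the lossy result, and Section 4 the lossless one. Section 5 contains the proofs.

## 2. Preliminaries

All alphabets are finite, logarithms have base 2, and $\mathcal I_n=\{1,\dots,n\}$. The binary entropy function is $h$. A constant is *absolute* if it depends on no source, machine or block length. Unless stated otherwise, $O(\cdot)$ hides an absolute constant.

For square matrices, $\tau$ is the normalized trace and $\|g\|^2=\tau(g^*g)$. A *projective measurement* is a family of orthogonal projections whose sum is the identity.

For distributions $P,Q$ and an event $\mathcal E$, data processing gives
$$D(P\|Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-1.\tag{1}$$

## 3. Complementary delivery

### 3.1 Problem formulation

**Definition 1 (Instance).** An instance consists of a rational distribution $P_{XY}$ and rational nonnegative distortion functions $\Delta_X$ on $\mathcal X\times\hat{\mathcal X}$ and $\Delta_Y$ on $\mathcal Y\times\hat{\mathcal Y}$. Every source letter is required to have a reproduction with distortion zero.

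**Definition 2 (CD code).** A complementary delivery (CD) code of length $n$ consists of maps
$$\varphi_n:\mathcal X^n\times\mathcal Y^n\to\mathcal I_{M_n},\qquad
\hat\varphi_n^{(1)}:\mathcal I_{M_n}\times\mathcal Y^n\to\hat{\mathcal X}^n,\qquad
\hat\varphi_n^{(2)}:\mathcal I_{M_n}\times\mathcal X^n\to\hat{\mathcal Y}^n.$$
Its two distortions are the expected per-letter distortions for the memoryless source $P_{XY}$.

**Definition 3 (Inf CD-achievable rate).** $R(X,Y|D_X,D_Y)$ is the infimum of $\limsup\frac1n\log M_n$ over sequences of CD codes whose distortions have upper limits at most $D_X$ and $D_Y$.

### 3.2 Statement of results

**Theorem 1 (Undecidable gap for CD codes).** There are an absolute rational constant $c>0$ and an algorithm that maps each Turing machine to a finite list of instances with $\{0,1\}$-valued distortion functions, each accompanied by a rational number $R^*>0$, such that:

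- if the machine halts, some listed instance satisfies $R(X,Y|0,0)\le R^*$;
- otherwise, every listed instance satisfies $R(X,Y|c,c)>(1+c)R^*$.

Consequently, for any fixed $D_X,D_Y\in[0,c]$, no algorithm returns for every instance a rational number between $R(X,Y|D_X,D_Y)$ and $(1+c)R(X,Y|D_X,D_Y)$.

Indeed, the machine would halt exactly when such an algorithm returned at most $(1+c)R^*$ on some listed instance.

The theorem concerns one algorithm for all instances. It makes no claim about fixed alphabets or Hamming distortion. The next two lemmas relate it to the known bounds.

**Lemma 1 (Relationship to the cut-set bound).** Let $R_L$ be the larger of the conditional rate-distortion functions $R_C(X|Y,D_X)$ and $R_C(Y|X,D_Y)$. Then $R_L\le R(X,Y|D_X,D_Y)\le2R_L$.

*Proof.* A CD code is a conditional rate-distortion code for each decoder. Conversely, two conditional rate-distortion codewords can be concatenated. ∎

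Thus Theorem 1 is best possible apart from the value of $c$.

**Lemma 2 (Relationship to single-letter expressions).** Fix rational $D_X,D_Y\in[0,c]$. Every upper or lower bound on $R(X,Y|D_X,D_Y)$ that can be computed from the instance to any prescribed precision differs from the rate by a factor greater than $1+c/2$ on some instance.

*Proof.* Suppose an upper bound is always within this factor. In the halting case it is at most $(1+c/2)R^*$ on some listed instance. Otherwise it exceeds $(1+c)R^*$ on all of them. A finite-precision computation would then decide halting. A lower bound within this factor becomes such an upper bound when multiplied by $1+c/2$. ∎

Lemma 2 applies to the achievable rate of [5],
$$\min\ \max\{I(X;U|Y),\,I(Y;U|X)\},$$
where $|\mathcal U|\le|\mathcal X||\mathcal Y|+2$ and functions of $(U,Y)$ and $(U,X)$ must meet the distortion criteria. It also applies to the $k$-letter version of this expression, even if an arbitrary algorithm chooses $k$ from the instance.

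The invalid step in [5] replaces the future side information $Y_{k+1}^n$ by a function of the codeword, $X^{k-1}$ and $Y^k$, and asserts that the distortion does not grow. For independent uniform bits, the codeword $(X_1\oplus Y_2,X_2\oplus Y_1)$ permits lossless decoding. Yet this codeword and $Y_1$ are jointly independent of $X_1$.

## 4. Extension to lossless function computation

The gap persists when the sources are independent and each decoder has exactly one correct output.

**Definition 4 (Function delivery rates).** Let $X$ and $Y$ be independent and uniform, and let $\psi_1,\psi_2$ be functions on $\mathcal X\times\mathcal Y$, given by tables. Codes are as in Definition 2, except that decoder $j$ must output $(\psi_j(X_i,Y_i))_{i\le n}$. Let $R(\psi_1,\psi_2)$ be the infimum rate with vanishing block error probability. Let $R(\psi_1,\psi_2|D)$ be the infimum rate when the expected fraction of wrong symbols at each decoder has upper limit at most $D$.

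**Theorem 2 (Undecidable gap for lossless codes).** There are an absolute rational constant $c>0$ and an algorithm that maps each Turing machine to a finite list of pairs $(\psi_1,\psi_2)$, each accompanied by a rational number $R^*>0$, such that:

- if the machine halts, some listed pair satisfies $R(\psi_1,\psi_2)\le R^*$;
- otherwise, every listed pair satisfies $R(\psi_1,\psi_2|c)>(1+c)R^*$.

Consequently, no algorithm returns for every pair a rational number between $R(\psi_1,\psi_2)$ and $(1+c)R(\psi_1,\psi_2)$.

This is the problem of [7] with independent uniform sources. The computation broadcast capacity [8] of such a pair is $H(\psi_1,\psi_2)/R(\psi_1,\psi_2)$, so no algorithm computes that capacity for all two-user problems.

## 5. Proof of theorems

The two theorems are proved together. A machine is converted into equations for a permutation (Section 5.2), then into entropy tests (Section 5.3), then into a relation between the two decoders (Section 5.4), and finally into sources (Section 5.5). Every stage keeps an absolute gap.

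### 5.1 Basic facts

A *game* has a rational distribution $\mu$ on pairs $e=(x,y)$ of questions. Only pairs in the support of $\mu$ are considered. Each question $x$ has an answer space $F_x=\mathbb F_2^{n_x}$, and each pair has an accepted set $C_e\subseteq F_e:=F_x\times F_y$.

The game is *tailored* if some answer coordinates are marked readable, and fixing the readable coordinates cuts each $C_e$ down to an affine subspace or the empty set.

A *strategy* consists of projective measurements $(P^x_\alpha)_{\alpha\in F_x}$ on one finite-dimensional space. Its value is $E_{e\sim\mu}\sum_{(\alpha,\beta)\in C_e}\tau(P^x_\alpha P^y_\beta)$. Put $U_x(u)=\sum_\alpha(-1)^{u\cdot\alpha}P^x_\alpha$.

**Lemma 3 (Bowen–Chapman–Vidick [13, Theorem 1.1]).** From a Turing machine one can compute a tailored game with the following properties. If the machine does not halt, every strategy has value at most $1/2$. If it halts, there is a strategy of value 1 in which:

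- every $U_x(u)$ is a signed permutation matrix;
- $U_x(u)$ is diagonal when $u$ is supported on readable coordinates;
- the measurements of $x$ and $y$ commute for every pair $e=(x,y)$.

**Lemma 4 (de la Salle [20, Theorem 1.2]).** If positive semidefinite matrices $Q_\alpha$ sum to the identity and $\sum_\alpha\tau(Q_\alpha^2)\ge1-\epsilon$, then some projective measurement satisfies $\sum_\alpha\|Q_\alpha-P_\alpha\|^2\le9\epsilon$.

**Lemma 5 (Kazhdan's property (T) [21]).** There are a finite generating set of $\mathrm{SL}_3(\mathbb Z)$ and a constant $C$ such that, in every unitary representation, a vector moved by at most $\epsilon$ by each generator is moved by at most $C\epsilon$ by each group element.

**Lemma 6 (Marton [22]).** A random vector in $\{0,1\}^N$ with entropy $(1-\epsilon)N$ can be coupled with a uniform vector at expected Hamming distance at most $\sqrt\epsilon N$.

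Given an integer $\Theta$, call a value of a random variable *light* if its probability is at most $1/\Theta$, and *heavy* otherwise. A string is light whenever a fixed substring of it is light.

**Lemma 7.** Let $U$ and $V$ have alphabets with more than $\Theta$ letters.

(a) If the alphabet of $U$ has at most $2^w$ letters, then
$$\Pr\{U\text{ heavy}\}\le\frac{w+1-H(U)}{w-\log\Theta},\qquad
\Pr\{U\text{ light}\}\ge\frac{H(U)-1-\log\Theta}{w}.$$

(b) If $(U,V)$ always lies in a set whose density in every $\Theta\times\Theta$ rectangle is at most $2^{1-r}$, then
$$I(U;V)\ge(r-1)\Pr\{U\text{ and }V\text{ light}\}-1.$$

*Proof.* There are fewer than $\Theta$ heavy values, so $H(U)\le1+\Pr\{\text{heavy}\}\log\Theta+\Pr\{\text{light}\}w$. This gives (a).

The light part of a distribution is dominated by a mixture of uniform distributions on $\Theta$-element sets. Under $P_UP_V$, the light pairs in the given set therefore have probability at most $2^{1-r}$. Now (1) gives (b). ∎

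### 5.2 Equations for a permutation

Let $d$ be two more than the number of generators in Lemma 5.

**Definition 5 (System).** A system consists of nonempty finite sets $\mathcal D$ and $\Lambda$, and permutations $\kappa,\sigma_{j,\lambda},\sigma'_{j,\lambda}$ of $\mathcal D$ for $j\in\mathcal I_d$ and $\lambda\in\Lambda$.

An *assignment* consists of a nonempty finite set $\Omega$, a labelling $\Omega\to\Lambda$, and a permutation $\pi$ of $\Omega\times\mathcal D$. Let $\kappa,\sigma_j,\sigma_j'$ act on each fibre $\{\omega\}\times\mathcal D$ according to its label. The *defect* is the largest fraction of points at which one of the equations
$$\kappa\pi\kappa\pi\kappa=\pi,\qquad\pi\sigma_j=\sigma'_j\pi\quad(j\in\mathcal I_d)\tag{2}$$
fails.

**Lemma 8.** There is an absolute $\epsilon_0>0$ such that from a Turing machine one can compute a system with the following properties. If the machine does not halt, every assignment has defect at least $\epsilon_0$. If it halts, some assignment has defect 0.

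*Proof.* Take the game of Lemma 3. If some $C_e$ is empty, the machine does not halt. In that case output a system with $|\mathcal D|=2$ in which $\sigma_1$ is the identity and $\sigma_1'$ is the transposition. Assume from now on that every $C_e$ is nonempty.

*Positions.* A *name* is a pair $(x,u)$ with $u\in F_x$, or $(e,w)$ with $w\in F_e$. Let $M_0$ be a large integer that clears the denominators below. Create named slots of two kinds.

- For each $e$, each of its two sides $x$, and each $u\in F_x\subseteq F_e$ and $w\in F_e$, create $M_0\mu(e)/(|F_x||F_e|)$ ordered triples of slots, named $(e,w+u),(x,u),(e,w)$.
- For each $e$ and $w,l\in F_e$, create single slots $(e,w,l,i)$, $1\le i\le M_0\mu(e)/|F_e|^2$, named $(e,w)$.

There are $2M_0$ triples and $M_0$ single slots.

For each name $\nu$, embed its slots in a projective plane over a prime field $\mathbb F_{q_\nu}$ with at most twice as many points as there are slots. For large $M_0$ the prime number theorem allows the primes $q_\nu$ to be distinct. Complete each plane point that is in no triple to a triple by adding two *spare* points.

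Let $\mathcal D_0$ be the set of all points, so $|\mathcal D_0|\le42M_0$. Put $\mathcal D=\{\pm\}\times\mathcal D_0$, and let $\kappa$ move each point to the next point of its triple, cyclically.

*Labels and equations.* A label chooses a nonempty affine subspace $V_e\subseteq C_e$ for every $e$. Let $L_e$ be the space of $l\in F_e$ for which $l\cdot\gamma$ is constant on $\gamma\in V_e$, and call that constant $\chi(l)$. Fix a linear surjection $\Pi:F_e\to L_e$ for each possible $V_e$. The $d$ pairs $(\sigma_j,\sigma_j')$ are as follows.

- For each generator of $\mathrm{SL}_3(\mathbb Z)$, both permutations act by that generator on the planes and fix the spare points.
- In one pair, both permutations change the sign.
- In the last pair, both send $(e,w,l,i)$ to $(e,w+\Pi l,l,i)$, and $\sigma_j$ alone also multiplies the sign by $(-1)^{\chi(\Pi l)}$. Other points are fixed.

Identify $\Omega\times\{\pm\}$ with the signed standard basis vectors of $\mathbb C^\Omega$. Points of $\Omega\times\mathcal D$ are then written $(\omega,p)$, with $\omega$ such a vector and $p\in\mathcal D_0$.

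*Non-halting case.* Let an assignment have defect $\epsilon$. The squared distance between two permutation matrices is twice the fraction of points where they differ. Apply Lemma 5 to the conjugation action on matrices. It shows that $\pi$ commutes with each element of $\mathrm{SL}_3(\mathbb Z)$ outside a fraction $O(\epsilon)$ of the points.

This group maps onto $\prod_\nu\mathrm{SL}_3(\mathbb F_{q_\nu})$. Let $\vartheta$ be uniform in the product. If $p$ lies in a plane and $\pi(\omega,p)=(\omega',p')$, commutation at this point says
$$\pi(\omega,\vartheta p)=(\omega',\vartheta p').$$
When $p'\ne p$, this has probability at most $1/6$. Indeed, if $p'$ lies in a plane, then given $\vartheta p$ the point $\vartheta p'$ is uniform on at least six points. If $p'$ is spare, the equation forces $\vartheta p=p$.

Hence, for a random $(\omega,p)$ with $p$ in a plane and a random $\bar p$ in the same plane, with probability $1-O(\epsilon)$ there is an $\omega'$ such that
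$$\pi(\omega,p)=(\omega',p),\qquad\pi(\omega,\bar p)=(\omega',\bar p).$$
Fix the best $\bar p$ in each plane. The second equation defines a partial injection $\omega\mapsto\omega'$. Keep only those $\omega$ for which also $-\omega\mapsto-\omega'$. By the sign equation this loses a further fraction $O(\epsilon)$. Extend the result to a signed permutation matrix $g_\nu$. Then $\pi(\omega,p)=(g_\nu\omega,p)$ for $p$ in the plane of $\nu$, outside a total fraction $O(\epsilon)$.

The equation involving $\kappa$ and the equation for the last pair now give
$$E\|g_{e,w+u}-g_{e,w}g_{x,u}\|^2=O(\epsilon),\tag{3}$$
$$E\,\big|g_{e,w+l}\,\omega-(-1)^{\chi(l)}g_{e,w}\,\omega\big|^2=O(\epsilon).\tag{4}$$
Here $e\sim\mu$, the side $x$ and $u,w,\omega$ are uniform, and $l$ is uniform in the space $L_e$ given by the label of $\omega$.

Put $\hat g_e(\gamma)=E_w(-1)^{w\cdot\gamma}g_{e,w}$. If $\gamma\notin V_e$, then $l\cdot\gamma\ne\chi(l)$ for half of the $l\in L_e$. Parseval's identity in (4) therefore yields
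$$E_e\sum_{\gamma\notin C_e}\|\hat g_e(\gamma)\|^2=O(\epsilon).\tag{5}$$

For each question $x$, choose the pair $e$ and the side equal to $x$ that minimize the conditional expectation in (3). Call this minimum $\epsilon_x$. The matrices
$$Q_\alpha=\sum_{\gamma:\,\gamma_x=\alpha}\hat g_e(\gamma)^*\hat g_e(\gamma)$$
are positive semidefinite and sum to the identity, and
$$\tilde Q(u):=\sum_\alpha(-1)^{u\cdot\alpha}Q_\alpha=E_w\,g_{e,w}^*g_{e,w+u}.$$
Thus $E_u\|\tilde Q(u)-g_{x,u}\|^2\le\epsilon_x$ and $E_u\operatorname{Re}\tau(g_{x,u}^*\tilde Q(u))=1-\epsilon_x/2$. The latter implies $\sum_\alpha\tau(Q_\alpha^2)=E_u\|\tilde Q(u)\|^2\ge1-\epsilon_x$. Lemma 4 gives a projective measurement $P^x$ with $E_u\|U_x(u)-g_{x,u}\|^2=O(\epsilon_x)$.

Applying (3) to both sides of $e$ gives
$$E\|g_{e,w+(u,u')}-g_{e,w}U_x(u)U_y(u')\|^2=O(\epsilon).$$
By Parseval's identity in $(u,u')$,
$$E\sum_{\gamma=(\alpha,\beta)}\|(-1)^{w\cdot\gamma}\hat g_e(\gamma)-g_{e,w}P^x_\alpha P^y_\beta\|^2=O(\epsilon).$$
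Since $\|P^x_\alpha P^y_\beta\|^2=\tau(P^x_\alpha P^y_\beta)$, (5) shows that this strategy has value $1-O(\epsilon)$. The value is at most $1/2$, so $\epsilon$ is at least an absolute constant.

*Halting case.* Use the strategy of Lemma 3 on $\mathbb C^\Omega$, and put $U_e(u,u')=U_x(u)U_y(u')$. Define $\pi(\omega,p)=(g_p\omega,p)$, where $g_p$ is $U_x(u)$ or $U_e(w)$ according to the plane of $p$. The two spare points attached to $p$ receive $g_p$ and the identity.

Each triple carries commuting involutions with product 1, so the first equation in (2) holds. The generator and sign equations are immediate.

A basis vector $\omega$ has definite readable values. Label it by the sets $V_e$ of accepted answers with those values. Since the strategy has value 1, every outcome of the joint measurement on $\omega$ lies in $V_e$. Hence $V_e$ is nonempty, and $U_e(l)\omega=(-1)^{\chi(l)}\omega$ for $l\in L_e$. Moreover $U_e(w)$ preserves the readable values of $x$ and $y$, so $\omega$ and $U_e(w)\omega$ have the same $V_e$. These facts give the last equation. ∎

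### 5.3 Entropy tests

A *plane* now means a function from a set of $N$ points to $\{0,1\}$. Planes are written in bold, and $\oplus$ and products act pointwise.

This subsection uses sequences of probability spaces, each with a distinguished random variable $G$. A random variable is *negligible* if its entropy given $G$ is $o(N)$. In particular, a plane of expected weight $o(N)$ is negligible. Write $\mathbf z\approx\mathbf z'$ if $\mathbf z\oplus\mathbf z'$ is negligible, and say that $U$ *determines* $V$ if $H(V|U,G)=o(N)$. Probability spaces may be extended by auxiliary randomness.

**Lemma 9 (Erasures recognize permutations).** Suppose $H(\mathbf z|G)$ and $H(\mathbf z'|G)$ are $N-o(N)$. Let $\mathcal K'$ and $\mathcal K$ contain each point with probabilities $\alpha$ and $\beta$, independently of everything else, and put
$$F(\alpha,\beta)=\tfrac1NH(\mathbf z'_{\mathcal K'},\mathbf z_{\mathcal K}\mid G,\mathcal K',\mathcal K).$$
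If $F(\alpha,\frac12)\le\frac{1+\alpha}2+o(1)$ uniformly in $\alpha$, then there is a negligible random permutation $\rho$ with $\mathbf z'\circ\rho\approx\mathbf z$.

*Proof.* Condition on a value of $\mathcal G=(G,\mathcal K',\mathcal K,\mathbf z'_{\mathcal K'},\mathbf z_{\mathcal K})$. Let $h_k$ and $h'_i$ be the conditional entropies of the bits $\mathbf z_k$ and $\mathbf z'_i$, and let $I_{ik}$ be their conditional mutual information. Regard bits as signs. Let $C$, $C'$ and $V$ be the conditional covariance matrices of $\mathbf z$, of $\mathbf z'$, and between $\mathbf z'$ and $\mathbf z$.

*Derivatives.* For any function of the conditional distribution, $(1-\beta)\partial_\beta$ of its expectation is the sum over $k$ of its expected change when $\mathbf z_k$ is also revealed. Hence
$$N(1-\beta)\partial_\beta F=E\sum_kh_k,\qquad
-N(1-\beta)^2\partial_\beta^2F=\sum_{k\ne k'}I(\mathbf z_k;\mathbf z_{k'}|\mathcal G),$$
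$$-N(1-\alpha)(1-\beta)\partial_\alpha\partial_\beta F=E\sum_{i,k}I_{ik},$$
and symmetrically in $\alpha$. So $F$ is concave in each variable.

We have $F(\alpha,0)\ge\alpha-o(1)$ and $F(\alpha,1)\ge1-o(1)$. The hypothesis at the midpoint thus forces $F\to\alpha+\beta-\alpha\beta$ uniformly. By concavity, the first derivatives converge uniformly on compact subsets of the open square.

Fix small $\theta$ and $\eta$. Throughout $[\eta,2\eta]^2$,
$$E\sum_k(1-h_k)\le(4\eta+o(1))N.\tag{6}$$
From now on also average over $(\alpha,\beta)$ uniform in this square. Integrating the second derivatives and using Pinsker's inequality gives
$$E\sum_{k\ne k'}C_{kk'}^2=o(N),\qquad E\sum_{i,k}I_{ik}\ge(1-4\eta-o(1))N.\tag{7}$$
The bounds on $h_k$ and $C$ also hold for $h_i'$ and $C'$.

*Nearly determined bits.* The quantity $\min(h_i',\theta)$ is concave in the conditional distribution. Revealing $\mathbf z_k$ decreases its mean by a nonnegative amount, and by at least $I_{ik}$ if $h_i'<\theta$. Also $\theta-\min(h'_i,\theta)\le\theta(1-h'_i)$. Integrating over $\beta$ and using (6) gives
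$$E\sum_{i,k}I_{ik}\mathbf 1\{h_i'<\theta\}\le(4\theta+o(1))N.$$
The same holds for the pairs with $h_k<\theta$.

*Other exceptional bits.* Call $k$ *good* if $h_k\ge1-\sqrt\eta$ and $|C_{kk'}|<1/2$ for all $k'\ne k$. Define good $i$ in the same way. By (6) and (7), each side has at most $(4\sqrt\eta+o(1))N$ bad indices on average.

In a positive semidefinite block matrix, the squared Frobenius norm of the off-diagonal block is at most the product of the Frobenius norms of the diagonal blocks. With (7) and the Cauchy–Schwarz inequality, this gives $E\sum V_{ik}^2\le N+o(N)$. It also shows that pairs with a bad index contribute at most $(4\eta^{1/4}+o(1))N$ to this sum.

*Information versus covariance.* Two signs with marginals $p,p'$ and covariance $v$ have joint law $p(x)p'(y)+xyv/4$. Their mutual information is
$$\sum_{x,y}p(x)p'(y)\,\phi\!\left(\frac{xyv}{4p(x)p'(y)}\right),\qquad\phi(u)=(1+u)\log(1+u)-\frac u{\ln2}.$$
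The function $\phi(u)/u^2$ extends continuously to $[-1,\infty)$. Thus the ratio of the information to $v^2$ is continuous on the compact set of laws whose marginal entropies are at least $\theta$. Let $c_\theta$ be its maximum there.

For unbiased signs the ratio is $\sum_{j\ge1}v^{2j-2}/(2j(2j-1)\ln2)$. The coefficients sum to 1 and the first is below $3/4$, so the ratio is at most $1-(1-v^2)/4$. By compactness, the same bound holds for good pairs up to an error $e(\eta)$ that tends to 0 with $\eta$.

Combining these estimates with (7),
$$\frac1NE\sum_{\text{good }i,k}\Big[(1+e(\eta))V_{ik}^2-\tfrac14V_{ik}^2(1-V_{ik}^2)\Big]\ge1-4\eta-8\theta-4c_\theta\eta^{1/4}-o(1).$$
Given $0<\zeta<1/100$, choose first $\theta$ and then $\eta\le\zeta$ small enough. Eventually
$$E\sum_{\rm good}V_{ik}^2\ge(1-\zeta)N,\qquad E\sum_{\rm good}V_{ik}^2(1-V_{ik}^2)\le\zeta N.$$
For some fixed $(\alpha,\beta)$, there are then on average at least $(1-\zeta-\sqrt\zeta)N$ good pairs with $V_{ik}^2\ge1-\sqrt\zeta$.

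*The permutation.* These pairs form a matching. If two of them shared an index, their other two bits would have covariance above $1/2$ in absolute value, contrary to goodness. Extend the matching to a permutation $\rho$ that is a function of $\mathcal G$.

Matched signs have squared means at most $\sqrt\zeta$, so their product has conditional mean at least $1-2\sqrt\zeta$ in absolute value. Hence
$$\tfrac1NH(\rho,\ \mathbf z'\circ\rho\oplus\mathbf z\mid G)\le2h(2\eta)+4\eta+\zeta+\sqrt\zeta+h(\sqrt\zeta),$$
where the first two terms bound $H(\mathcal G|G)/N$. Let $\zeta$ tend to zero sufficiently slowly along the sequence. ∎

Now fix a system and a labelled set $\Omega$, and consider planes on $\Omega\times\mathcal D$. Put $J=3(d+3)+2$ and $K=2J$.

The *input planes* are $\mathbf a,\mathbf t,\mathbf p_1,\dots,\mathbf p_J$. The *answer planes* are $\mathbf a',\mathbf b,\mathbf t',\mathbf p'_1,\dots,\mathbf p'_J$. The $d+3$ *basic pairs* $(\mathbf z,\mathbf z')$ are
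$$(\mathbf a,\mathbf a'),\quad(\mathbf a\circ\kappa^{-1},\mathbf b),\quad(\mathbf b\circ\kappa^{-1},\mathbf a'\circ\kappa),\quad(\mathbf a\circ\sigma_j,\mathbf a'\circ\sigma_j').$$

Form $J$ pairs $(\mathbf f_i,\mathbf f_i')$ by taking $(\mathbf t,\mathbf t')$, $(\mathbf t',\mathbf t)$ and, for every basic pair,
$$(\mathbf z,\mathbf z'),\qquad(\mathbf z',\mathbf z),\qquad(\mathbf z\mathbf t,\mathbf z'\mathbf t').$$
List $(\mathbf t,\mathbf t')$ and the first two basic pairs first. The $K$ *tests* $(\mathbf w_j,\mathbf w_j')$ are
$$(\mathbf p_i,\mathbf p_i'),\qquad(\mathbf f_i\oplus\mathbf p_i,\ \mathbf f_i'\oplus\mathbf p_i')\qquad(i\in\mathcal I_J).$$
On each fibre, a test depends only on the label and the planes on that fibre.

**Lemma 10.** (a) There is an absolute $\delta_0>0$ with the following property. Suppose that the labelling is a function of a random variable $G$, and that random planes satisfy
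$$H(\text{input planes}\mid G)\ge(J+2-\delta_0)N,\qquad H(\mathbf w_j,\mathbf w_j'\mid G)\le(1+\delta_0)N\quad(j\in\mathcal I_K).$$
Then the system has an assignment of defect less than $\epsilon_0$.

(b) Given an assignment of defect 0, the answer planes can be chosen as functions of the input planes so that $\mathbf w'_j\circ\pi_j=\mathbf w_j$ for every $j$, with fixed $\pi_j\in\{\pi,\pi^{-1}\}$.

*Proof.* (a) Suppose there is a sequence of counterexamples with $\delta_0\to0$.

*Removing the masks.* Suppose $\mathbf f_i$ is determined by $\mathbf a,\mathbf t,\mathbf p_1,\dots,\mathbf p_{i-1}$. Then both $\mathbf p_i$ and $\mathbf f_i\oplus\mathbf p_i$ have entropy $N-o(N)$ given $G$. By the two tests, they determine $\mathbf p_i'$ and $\mathbf f_i'\oplus\mathbf p_i'$ respectively. So $(\mathbf f_i,\mathbf p_i)$ determines $\mathbf f_i'$.

The supposition holds for $i\le3$. These cases show that $\mathbf t',\mathbf a',\mathbf b$ are determined by $\mathbf a,\mathbf t,\mathbf p_1,\mathbf p_2,\mathbf p_3$, so it holds for every $i$.

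Adjoin all $\mathbf p_i$ to $G$. Now $H(\mathbf a,\mathbf t|G)=2N-o(N)$, and each $\mathbf f_i$ determines $\mathbf f_i'$. In particular, $\mathbf t$ and $\mathbf t'$ determine each other, and every member of a basic pair determines and is determined by $\mathbf a$. The expected weights of $\mathbf t$ and $\mathbf t'$ are $N/2+o(N)$.

*A permutation for each basic pair.* Fix $(\mathbf z,\mathbf z')$. Since $H(\mathbf t|\mathbf z,\mathbf z',G)=N-o(N)$, Lemma 6 gives a uniform plane that is independent of $(\mathbf z,\mathbf z',G)$ and has expected distance $o(N)$ from $\mathbf t$. Let $\mathcal K$ be its support.

Then $(\mathcal K,\mathbf z_{\mathcal K})$ determines $(\mathbf t,\mathbf z\mathbf t)$, and hence $(\mathbf t',\mathbf z'\mathbf t')$. Only the points of $\mathcal K'$ outside the support of $\mathbf t'$ remain to be described, and there are $\alpha N/2+o(N)$ of them on average. Thus $F(\alpha,\frac12)\le\frac{1+\alpha}2+o(1)$. Lemma 9 gives a negligible $\rho$ with $\mathbf z'\circ\rho\approx\mathbf z$.

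It follows that $(\mathbf t,\mathbf z\mathbf t)$ also determines $\mathbf z$ on the support $\mathcal J$ of $\mathbf t'\circ\rho$. Therefore
$$2N-o(N)\le H(\mathbf z,\mathbf t|G)\le2N-E|\mathcal J\setminus\operatorname{supp}\mathbf t|+o(N).$$
The two supports have the same expected size up to $o(N)$. So $\mathbf t'\circ\rho$ and $\mathbf t$ have expected distance $o(N)$.

*The permutations agree.* Let a plane $\mathbf x$ have entropy $N-o(N)$ given $G$, and suppose $\mathbf x\circ\rho_1\approx\mathbf x\circ\rho_2$ for negligible permutations $\rho_1,\rho_2$. Then $\rho_1$ and $\rho_2$ differ at $o(N)$ points on average. Indeed, negligible information and one bit per cycle of $\rho_2\rho_1^{-1}$ specify $\mathbf x$, and the number of cycles is at most $N$ minus half the number of disagreements.

Let $\pi$ be the permutation found for $(\mathbf a,\mathbf a')$. Taking $\mathbf x=\mathbf t$ shows that the permutation of every basic pair agrees with $\pi$ outside $o(N)$ points. Hence $\mathbf z'\circ\pi\approx\mathbf z$ for all basic pairs. Eliminating $\mathbf a'$ and $\mathbf b$ gives
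$$\mathbf a\circ\pi^{-1}\kappa\pi\approx\mathbf a\circ\kappa^{-1}\pi^{-1}\kappa^{-1},\qquad\mathbf a\circ\pi^{-1}\sigma_j'\pi\approx\mathbf a\circ\sigma_j.$$
Taking $\mathbf x=\mathbf a$ shows that the expected defect of $\pi$ tends to zero, a contradiction.

(b) Put $\mathbf a'=\mathbf a\circ\pi^{-1}$, $\mathbf b=\mathbf a\circ\kappa^{-1}\pi^{-1}$ and $\mathbf t'=\mathbf t\circ\pi^{-1}$. By (2), every basic pair satisfies $\mathbf z'\circ\pi=\mathbf z$. Each $\mathbf f_i'$ is therefore a rearrangement of $\mathbf f_i$ by $\pi$ or $\pi^{-1}$. Obtain $\mathbf p_i'$ from $\mathbf p_i$ by the same rearrangement. ∎

### 5.4 Enforcing all tests with two decoders

In the next lemma, one decoder has $S$ and outputs $A$, while the other has $T$ and outputs $B$. For any jointly distributed $M$, put
$$\Phi=I(S^n;M)+I(T^n;M)+I(S^nA^n;T^nB^n|M).$$

**Lemma 11.** There is an absolute rational $c_1\in(0,1]$ such that from a Turing machine one can compute a set $\mathcal Z\subseteq\mathcal S\times\mathcal A\times\mathcal T\times\mathcal B$ projecting onto $\mathcal S\times\mathcal T$, and positive integers $r,m$ with
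$$m\ge\max\{r,\ \log|\mathcal A||\mathcal B|,\ 40/c_1\},$$
that satisfy the following.

(a) If the machine does not halt, then $\Phi\ge n(r+c_1m)$ whenever $(S^n,T^n)$ is uniform and every $(S_i,A_i,T_i,B_i)$ lies in $\mathcal Z$.

(b) If it halts, then for some $n$ there are an $nr$-bit message $M(S^n,T^n)$ and outputs $A^n(M,S^n)$, $B^n(M,T^n)$ that always put every letter in $\mathcal Z$.

*Proof.* Take the system of Lemma 8. Let $\xi\le1/10$ be the reciprocal of an integer; it is an absolute constant fixed below. Let $\ell$ be a multiple of $\xi^{-2K}$, sufficiently large in terms of $\xi$ and $|\Lambda|$. For $j\in\mathcal I_K$ put
$$r_j=\xi^{K+j}\ell,\qquad r_j^+=r_j+\lceil2\log\ell\rceil,\qquad L_j=\xi^{-j}\ell,\qquad L=\xi^{-2K}\ell.$$

*Random constraints.* Consider pairs $(u,v)$ in which $u$ has $2\ell$ bits and $v$ has three fields of lengths $L,L_j,r_j^+$. Choose a set $\mathcal E_j$ of such pairs with two properties:

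1. For every $u$ and every value of the first two fields, some third field gives a pair in $\mathcal E_j$.
2. With $\Theta_j=2^{2r_j}$, every $\Theta_j\times\Theta_j$ rectangle has density at most $2^{1-r_j}$.

Include pairs independently with probability $2^{-r_j}$. For fixed $\xi$, the two failure probabilities are at most $2^{O(\ell)}e^{-\ell^2}$ and $2^{O(\ell)\Theta_j}\exp(-\Theta_j^22^{-r_j}/3)$. Both tend to zero as $\ell$ grows, so exhaustive search finds $\mathcal E_j$.

*The relation.* For each *port* $k\in\mathcal D$ and each $j\in\mathcal I_K$, the four letters contain the following data.

- $S$ contains $\ell$ bits of every input plane and an $\ell$-bit string $q[k]$.
- $A$ contains $\ell$ bits of every answer plane and $\ell$-bit strings $q'_j[k]$. It also contains one label for the whole letter.
- $T$ contains strings $y_j[k]$ of length $L$ and $y'_j[k]$ of length $L_j$.
- $B$ contains the missing fields of $v_j[k]=(y_j[k],*,*)$ and $v'_j[k]=(*,y'_j[k],*)$.

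A letter thus carries $\ell$ fibres with a common label. Let $\mathbf w_j[k]$ and $\mathbf w'_j[k]$ be the $\ell$ bits of the test planes at port $k$, and put
$$u_j[k]=(\mathbf w_j[k],q[k]),\qquad u_j'[k]=(\mathbf w_j'[k],q_j'[k]).$$
A letter belongs to $\mathcal Z$ if all pairs $(u_j[k],v_j[k])$ and $(u_j'[k],v_j'[k])$ belong to $\mathcal E_j$. Property 1 shows that $\mathcal Z$ projects onto $\mathcal S\times\mathcal T$.

Put $r=|\mathcal D|\sum_jr_j^+$ and $m=\lceil\log|\mathcal A||\mathcal B|\rceil\ge r$. A block of $n$ letters has $n'=n|\mathcal D|$ ports and planes on $N=\ell n'$ points.

*Proof of (a).* In this part the constants in $O(\cdot)$ do not depend on $\xi$. Suppose
$$\Phi\le n'(r_1+\dots+r_K+\xi r_K).\tag{8}$$
Then
$$I(S^n;M,T^nB^n)\le2n'r_1,\qquad I(T^n;M,S^nA^n)\le2n'r_1.\tag{9}$$

Fix $j$. First reveal the strings $v_i[k]$ with $i<j$, one at a time, for all $n'$ ports. Then reveal all $u_j[k]$ and $u_j'[k]$, one at a time. Each revealed string is a function of $S^nA^n$ or of $T^nB^n$. The chain rule gives
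$$\Phi\ge\sum_{\rm steps}I(u;v\mid M,\text{past}),\tag{10}$$
where $(u,v)$ is the constrained pair containing the string revealed at that step. Apply Lemma 7 to each term, conditionally on $M$ and the past, with the threshold of the relevant constraint.

In the first phase, the revealed strings have total entropy at least $(j-1)n'L-2n'r_1$ given $M$, and each has length at most $L+2L_K$. The expected number of heavy $v$ is therefore $O(\xi^Kn')$. The past is a function of $T^nB^n$ and each $u$ contains $q[k]$. So (9) shows that the expected number of heavy $u$ is $O(n'r_1/\ell)=O(\xi^Kn')$. Since $\xi^Kr_1=\xi r_K$, this phase contributes at least
$$n'(r_1+\dots+r_{j-1})-O(\xi r_Kn').\tag{11}$$

In the second phase, the past is a function of $S^nA^n$ and the strings $v_i[k]$ with $i<j$. Apart from the $y_i[k]$, those strings contain $O(\xi L_jn')$ bits. By (9), given $M$ and all these data, the joint entropy of the $y_j[k]$ and $y_j'[k]$ is within $O(\xi L_jn')$ of its maximum. The expected number of heavy $v$ is thus $O(\xi n')$.

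Let $H_j$ be the joint entropy of all $u_j[k]$ and $u_j'[k]$ given $(M,T^nB^n)$. The conditional entropies of the strings revealed in this phase sum to at least $H_j$. The expected number of light $u$ is therefore at least $H_j/(2\ell)-O(\xi n')$. This phase contributes at least
$$r_j\big(H_j/(2\ell)-O(\xi n')\big).\tag{12}$$

Since $r_{j+1}+\dots+r_K=O(\xi r_j)$, (8) and (10)–(12) imply $H_j\le(2+O(\xi))N$. This holds for every $j$, each with its own order of revealing.

Let $G$ consist of $M$, $T^nB^n$, all $q[k]$, and the labels. Subtracting the conditional entropy of the $q[k]$ and using (9) gives
$$H(\mathbf w_j,\mathbf w_j'|G)\le(1+O(\xi))N.$$
The labels have entropy at most $n\log|\Lambda|\le\xi N$. Hence (9) also gives
$$H(\text{input planes}\mid G)\ge(J+2-O(\xi))N.$$

Fix $\xi$ so that these errors are below $\delta_0$. Lemmas 10(a) and 8 then show that (8) is false. For large $\ell$ it follows that
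$$\Phi\ge n\big(r+\tfrac12\xi^{2K+1}\ell|\mathcal D|\big).$$
Finally, $m$ is at most an absolute constant times $\ell|\mathcal D|$, which gives $c_1$. Increasing $\ell$ ensures $m\ge40/c_1$.

*Proof of (b).* Take an assignment of defect 0 and $n=|\Omega|$. Use its labels, and apply Lemma 10(b) to each of the $\ell$ copies. Put $q_j'[\pi_jk]=q[k]$, so that $u_j'[\pi_jk]=u_j[k]$. Put
$$v_j[k]=v_j'[\pi_jk]=(y_j[k],\,y_j'[\pi_jk],\,*).$$
The two constraints now coincide. The encoder chooses the last field by property 1 and sends it. This takes $nr$ bits in total. ∎

### 5.5 Theorems 1 and 2: construction of the sources

Take the objects of Lemma 11 and put $c=c_1/10$. Choose a rational $\epsilon\in(0,1/4)$ with $h(2\epsilon)+4\epsilon\log|\mathcal Z|\le1$.

Consider laws of $Z=(S,A,T,B)$ on $\mathcal Z$ under which $(S,T)$ is uniform. Choose $Q$ so that the laws whose conditional probabilities $P(a,b|s,t)$ are multiples of $1/Q$ are $\epsilon/2$-dense among them in total variation. The list has one entry for each such $P$.

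Put $Q_0=Q|\mathcal S||\mathcal T|$. For Theorem 1 choose an integer $Q'\ge2Q_0\cdot2^{(3m+1)/c}$. For Theorem 2 put $Q'=Q$. Let $p\equiv1\pmod{Q'}$ be a large prime. A *coset* means a coset of the subgroup of index $Q'$ in $\mathbb F_p^*$. To each $z=(s,a,t,b)$ assign a union $\mathcal H_z$ of $QP(a,b|s,t)$ cosets. The sources are
$$X=(S,\tilde X),\qquad Y=(T,\tilde Y),\qquad\tilde X,\tilde Y\in\mathbb F_p.$$

*For Theorem 1*, make all $\mathcal H_z$ disjoint. Draw $Z\sim P$. Then draw $\tilde X$ uniformly from $\mathbb F_p$ and, independently, $\tilde X+\tilde Y$ uniformly from $\mathcal H_Z$. Put $\hat{\mathcal X}=\mathbb F_p\times\mathcal B$, and set
$$\Delta_X\big((s,\tilde x),(y^*,b)\big)=0$$
if $\tilde x+y^*\in\mathcal H_z$ for some $z$ whose last component is $b$. Otherwise set it to 1. Define $\Delta_Y$ symmetrically, with $\hat{\mathcal Y}=\mathbb F_p\times\mathcal A$.

*For Theorem 2*, let the sets $\mathcal H_z$ with a given $(s,t)$ partition $\mathbb F_p^*$, and add 0 to a nonempty one. Let $X$ and $Y$ be independent and uniform. Define $Z$ by its components $(S,T)$ and the condition $\tilde X+\tilde Y\in\mathcal H_Z$. Put $\psi_1=B$ and $\psi_2=A$. The law of $Z$ is within $1/p$ of $P$.

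In both cases $Z$ is a function of $(X,Y)$. Given $Z$, the pair $(\tilde X,\tilde Y)$ is uniform on $\{\tilde x+\tilde y\in\mathcal H_Z\}$. In particular, each of $\tilde X$ and $\tilde Y$ is uniform and independent of $Z$.

Put $\Theta=\lceil p^{3/4}\rceil$. Choose $p$ so that:

- (P1) each nonempty set $\{\tilde x+\tilde y\in\mathcal H_z\}$ has density at most $2|\mathcal H_z|/p$ in every $\Theta\times\Theta$ rectangle;
- (P2) $|C\cap(C'+g)|\le2|C|/Q'$ for all cosets $C,C'$ and all $g\ne0$;
- (P3) $p\ge2/\epsilon$ and $\log(p/\Theta)\ge2(4m+1)\log Q'$.

These hold for all large $p$. The Gauss sum estimate bounds every nontrivial Fourier sum over a coset by $\sqrt p$. The density in (P1) is therefore at most $|\mathcal H_z|/p+(Q\sqrt p+1)/\Theta$. The Jacobi sum estimate gives $|C\cap(C'+g)|=p/Q'^2+O(\sqrt p)$ [23, Chapter 8].

Write $H_0=H(A,B|S,T)$ for the resulting source. Choose a rational threshold with
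$$H_0+r+2\le R^*\le H_0+r+3.$$

### 5.6 Theorems 1 and 2: converse part

*Proof.* Suppose the machine does not halt. Consider a code whose distortions, or symbol error rates, are at most $2c$. Let $nR$ be the entropy of its codeword. It suffices to show $R\ge(1+c)R^*+1$. The right side is at most $3m$, so assume $R\le3m$.

*Removing errors.* In Theorem 1, call an output $(y^*,b)$ *spurious* if it has distortion zero and $y^*\ne\tilde Y_i$. By (P2), an output that is independent of $X_i$ given $Y_i$ is spurious with probability at most $2Q_0/Q'$. Memorylessness gives $\sum_iI(X_i;\hat X_i|Y_i)\le nR$. By (1), the expected fraction of spurious outputs is at most
$$\frac{3m+1}{\log(Q'/2Q_0)}\le c.$$
Every other output of distortion zero has $b=B_i$. The same argument applies to the second decoder.

In both theorems, then, the decoders recover $B^n$ and $A^n$ with symbol error rates at most $3c$. Let $M$ consist of the codeword, the positions of the errors, and the correct values there. Then
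$$H(M)\le n(R+2+3cm)\le4mn.\tag{13}$$
Moreover, $A^n$ is a function of $(M,S^n,\tilde X^n)$, and $B^n$ is a function of $(M,T^n,\tilde Y^n)$.

*Removing the auxiliary components.* Put $W_i=(M,Z^n,\tilde X^{i-1},\tilde Y^{i-1})$. The chain rule gives
$$\sum_i\big(\log p-H(\tilde X_i|W_i)\big)\le H(M).$$
By Lemma 7(a) and (P3), the average probability that $\tilde X_i$ is heavy given $W_i$ is at most $1/(2\log Q')$. The same holds for $\tilde Y_i$.

We have $I(\tilde X;\tilde Y|Z=z)=\log(p/|\mathcal H_z|)\le1+\log Q'$. Lemma 7(b) and (P1) therefore give
$$I(\tilde X^n;\tilde Y^n|M,Z^n)\ge\sum_iI(\tilde X_i;\tilde Y_i|W_i)\ge I(\tilde X^n;\tilde Y^n|Z^n)-3n.$$
Consequently,
$$\begin{aligned}
H(M|Z^n)&\ge I(\tilde X^n\tilde Y^n;M|Z^n)\\
&\ge I(\tilde X^n;M|Z^n)+I(\tilde Y^n;M|Z^n)-3n\\
&\ge H(A^n|M,S^n)+H(B^n|M,T^n)-3n.
\end{aligned}\tag{14}$$
For the last step, $\tilde X^n$ is independent of $Z^n$, so
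$$I(\tilde X^n;M|Z^n)=I(\tilde X^n;M,Z^n)\ge I(\tilde X^n;A^n|M,S^n)=H(A^n|M,S^n),$$
and similarly for $\tilde Y^n$.

*Rate evaluation.* Since $S^n$ and $T^n$ are independent, expanding $H(M,Z^n)$ gives
$$H(M|Z^n)=H(M)+H(A^n|M,S^n)+H(B^n|M,T^n)-\Phi-nH_0.$$
With (14), this yields $H(M)\ge nH_0+\Phi-3n$. Lemma 11(a) and (13) now give
$$R\ge H_0+r+c_1m-3cm-5.$$
On the other hand, $(1+c)R^*\le H_0+r+2cm+4$. The difference is at least $c_1m/2-9\ge11$. This proves the converse part. ∎

### 5.7 Theorems 1 and 2: direct part

*Proof.* Suppose the machine halts. Run the scheme of Lemma 11(b) on uniform inputs, and let $P_1$ be the law of a uniformly chosen letter of the result. Some listed source has a law of $Z$ within $\epsilon$ of $P_1$. For this source, continuity of entropy and the choice of $\epsilon$ give
$$H_1:=H_{P_1}(A,B|S,T)\le H_0+1.$$

*Codeword selection.* Repeat the scheme on independent blocks, to a total length $n$. Say that a sequence $z^n$ is *served* if some $nr$-bit message makes the decoders output its $a^n$ and $b^n$ from its $s^n$ and $t^n$.

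The scheme produces one served sequence for each input pair, and its type tends to $P_1$ in probability. There are polynomially many types. Hence there are types $P_{(n)}\to P_1$ whose classes contain at least $(|\mathcal S||\mathcal T|)^n2^{-o(n)}$ served sequences. These form a fraction at least $2^{-nH_1-o(n)}$ of the class.

A uniformly random permutation of the time indices sends any fixed member of the class to a served sequence with that probability. By the union bound, there is a list of $2^{nH_1+o(n)}$ permutations such that every member is served after one of them.

*Encoding.* With probability tending to one, $Z^n$ differs in at most $2\epsilon n$ positions from a member $\bar z^n$ of the class. The encoder sends those positions with the old and new letters, which takes at most $n+o(n)$ bits. It then sends the index of a permutation after which $\bar z^n$ is served, and the corresponding $nr$-bit message.

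*Decoding.* Each decoder modifies its sequence $S^n$ or $T^n$ as instructed, permutes it, and runs its decoder from the scheme. It then undoes the permutation and restores the modified positions. This recovers $A^n$ and $B^n$ exactly. In Theorem 1 the decoders output $(\tilde Y_i,B_i)$ and $(\tilde X_i,A_i)$, which have distortion zero.

*Rate evaluation.* The block error probability vanishes, and the limiting rate is at most
$$H_1+r+1\le H_0+r+2\le R^*.$$
For lengths that are not multiples of the basic block length, the boundedly many remaining letters are sent in full. Theorems 1 and 2 follow. ∎
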